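# Local Computation with Continuous Variables: A Width Dichotomy for High-Precision Inference with Positive Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation confines all operations to the labels of a join tree. For probability potentials on fixed finite frames and for Gaussian potentials, small labels then mean small cost. We determine for which other potentials this is true. We consider any fixed finite set of log-potentials on finite or Euclidean frames, subject to a Lipschitz and a growth condition. They are used with variable weights and with observed values, and marginals are required to $n$ binary digits.

There are two cases. In the first, the set splits into a Gaussian part and a finite part which do not interact. It then lies in a valuation algebra with partial marginalization, where a step of the collect algorithm on labels of size $w$ takes $2^{O(w)}$ arithmetic operations, given certain one-variable integrals. In the second, the set is universal: every pairwise discrete network, with frames of arbitrary size, reduces to it in polynomial time, and the labels grow only by an additive constant.

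In the universal case inference is #W[1]-hard in $w$. Under the exponential time hypothesis it cannot be done in time $f(w)(N+n)^{o(w)}$ on inputs of length $N$. Without any complexity assumption, every encoding of messages on $k$ variables needs $n^{\Omega(k)}$ bits in the worst case, once $n$ exceeds a fixed power of $k$.

## 1 Introduction

The architectures of local computation keep every intermediate valuation within one label of a join tree (Shenoy & Shafer, 1990; Kohlas, 2003). Schneuwly, Pouly & Kohlas (2004) showed that the labels need not be filled with neutral elements, whose representation may be infinite. They also treated algebras with division and partial marginalization, with probability and Gaussian potentials as the main examples. In both examples a bound on the labels bounds the cost. The axioms do not promise this, since a valuation on a few continuous variables can still be a large object. We ask for which potentials small labels make inference cheap, by local computation or by any other method.

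Section 2 fixes the setting. A *language* is a finite set of log-potentials satisfying a Lipschitz and a growth condition. Networks use them with variable weights, some variables may be observed, and the number of required digits is part of the input. A language is *split* if its interactions consist of bilinear forms in Gaussian features and of tables over finitely many states, the features being independent of the states. Section 3 constructs a finite-dimensional valuation algebra for every split language.

The main result is the converse. Section 4 develops reductions which preserve the size of the labels up to an additive constant. Section 5 finds, in every language which is not split, a continuous feature in which arbitrary polynomials can be simulated. Section 6 concludes that one variable of such a language can do the work of a discrete variable with any number of states. This gives a conditional lower bound for all algorithms (theorem 2 and corollary 1) and an unconditional one for all encodings of messages (theorem 3). Both hold for networks of arbitrarily small total weight. For such networks and languages of finite rank, the order of the exponents is attained (theorem 4).

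The closest earlier results concern single formalisms. Lerner & Parr (2001) proved that inference in conditional Gaussian networks (Lauritzen, 1992) is NP-hard on polytrees, even approximately. Zeng et al. (2020) proved hardness of weighted model integration on graphs of small treewidth. These conclusions are stronger for the formalisms concerned, but they use sharply peaked densities or hard constraints. Mixtures of truncated exponentials and of polynomials (Moral et al., 2001; Shenoy & West, 2011) are closed under the operations, at the price of representations which grow. Finite-dimensional messages on chains have been studied in filtering theory (Ferrante & Runggaldier, 1990).

For discrete variables, Chandrasekaran et al. (2008) and Marx (2010) restrict the graphs and allow arbitrary tables. The counting dichotomies restrict the tables instead (Dyer & Greenhill, 2000; Bulatov & Grohe, 2005; Cai & Chen, 2017; Liu & Meng, 2026). There the frame is fixed and finite, so small labels always suffice. We know of no published classification of continuous potentials by the dependence of the cost on the labels.

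Our tools are classical. They are reduction by interpolation (Valiant, 1979), extrapolation in a number of copies as in the replica method, the orthogonal decomposition of Hoeffding (1948), and cumulants (Leonov & Shiryaev, 1959). Lemma 6 belongs to the tradition of characterizing the normal law by cumulants (Marcinkiewicz, 1939).

## 2 Potentials & Projection Problems

This section introduces the potentials, the computational problem and the property which separates the two cases.

### 2.1 The Framework

There are finitely many types of variables, and infinitely many variables of each type. Each type has the following data.

- A *frame* $\Omega$. It is a finite disjoint union of nonempty connected open subsets of Euclidean spaces, called *pieces*. Dimension zero is allowed, so finite frames are included. Their points count as rational.
- A *prior* $\nu$. It is a probability measure with a continuous positive density on each piece.
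- A continuous *gauge* $\gamma\ge1$ such that $\int e^{a\gamma}d\nu<\infty$ for some $a>0$.

A *domain* $s$ is a finite set of variables. Its frame $\Omega_s$ is the product of their frames, and $\gamma_s(x)=1+\sum_{X\in s}\gamma(x_X)$. We write $E_t$ for integration over the variables in $t$ against their priors, and $E$ for integration over all variables. A *potential* on $s$ is a positive function $\phi$ on $\Omega_s$. Combination is multiplication, and $\phi^{\downarrow t}=E_{s-t}\phi$ whenever this is finite.

**Definition 1** *A real function $f$ on $\Omega_s$ is* tempered *if there is a constant $C$ with the following property. On every compact convex set $K$ within a product of pieces, $|f|$ and the Lipschitz constant of $f$ are at most $C\max_K\gamma_s^C$. A* language *$\Gamma$ is a finite set of tempered functions which moreover satisfy $|f|\le C\gamma_s$.*

Tempered functions have moments of all orders. They are closed under sums, products, integration over a variable and fixing of an argument. A function may be applied to any tuple of distinct variables of the right types. Examples of languages are given in appendix A.

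**Definition 2** *A* network *over $\Gamma$ is a finite sum*
$$H=\sum_j\theta_jf_j(x_{s_j}),\qquad f_j\in\Gamma,\ \theta_j\in\mathbb R. \tag{2.1}$$
*It stands for the factorization $e^H=\bigotimes_je^{\theta_jf_j}$. Its* total weight *is $\|H\|=\sum_j|\theta_j|$. It is an* integer network *if every $\theta_j$ is $\pm1$. Terms may be repeated.*

For a finite set $O$ of points of the frames, let $\Gamma_O$ consist of the functions obtained from $\Gamma$ by fixing some, or none, of their arguments at points of $O$. This is again a language. Its networks are the networks over $\Gamma$ in which some variables have been observed, with values in $O$.

### 2.2 The Projection Problem

A *join tree* is a tree whose nodes are labeled by domains, such that the nodes containing any given variable are connected. It *covers* a network if every $s_j$ lies in some label. Its *width* is the largest cardinality of a label. In the collect algorithm, each node combines its factors with its incoming messages, eliminates the variables missing from the next label towards the root, and sends on the result.

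We write $\Lambda_s(H)=\log\,(e^H)^{\downarrow s}$.

**Lemma 1** *Fix a language and a compact set $K$ of points of the frames, and let $\varepsilon>0$ be sufficiently small. Let $H$ be a network, let the variables of a domain $s$ be fixed at points of $K$, and let $\tau$ be complex with $|\tau|\,\|H\|\le2\varepsilon$. Then*
$$(e^{|\tau H|})^{\downarrow s}\le\tfrac32,\qquad |(e^{\tau H})^{\downarrow s}-1|\le\tfrac12. \tag{2.2}$$
*Inside this disc, $\tau\mapsto\Lambda_s(\tau H)$ is analytic and bounded by $1$.*

*Proof.* Since $|f|\le C\gamma_s$, dominated convergence gives $Ee^{2\varepsilon|f|}\le3/2$ for small $\varepsilon$. This holds uniformly over $f\in\Gamma$ and over all ways of fixing arguments in $K$. Now $|\tau H|$ is at most a convex combination of the functions $2\varepsilon|f_j|$, so the first inequality follows by convexity. The rest follows from $|e^\zeta-1|\le e^{|\zeta|}-1$. ∎

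We fix such a rational $\varepsilon$, which may be decreased when convenient. A network is *weak* if $\|H\|\le\varepsilon$.

**Definition 3** *An instance of $\mathrm{PROJ}(\Gamma)$ consists of a weak network $H$ over $\Gamma$ with rational weights, a covering join tree of width $w$, and an integer $n$ in unary. The task is to compute $(e^H)^{\downarrow\emptyset}$ within $2^{-n}$. The length of the description of the network and the tree is denoted by $N$.*

Allowing only weak networks and the empty query makes the lower bounds stronger. Throughout, the constants $c,C$ and the polynomials written "poly" may depend on the language and on $\varepsilon$. They never depend on the width.

### 2.3 Split Languages

For a function $u$ on a frame with $Ee^u<\infty$, let $\nu_u$ be the probability measure proportional to $e^u\nu$.

**Definition 4** *A language is* split *if every type has a continuous map $T:\Omega\to\mathbb R^d$ with $d\ge0$, a map $q$ on $\Omega$ which is constant on each piece, and a finite-dimensional space $U$ of continuous functions, such that the following holds.*

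*(S1) Every $f\in\Gamma$ has the form*
$$f(x)=\sum_Xu_X(x_X)+\sum_{\{X,Y\}}T(x_X)^{\mathsf T}J_{XY}T(x_Y)+b\big((q(x_X))_X\big). \tag{2.3}$$
*Here $u_X\in U$, the second sum runs over pairs of distinct variables, the $J_{XY}$ are matrices and $b$ is an arbitrary function.*

*(S2) For all $u$ near $0$ in $U$ we have $Ee^u<\infty$, and under $\nu_u$ the vector $T$ is nondegenerate Gaussian and independent of $q$.*

The *one-variable data* of $u$ are $Ee^u$ and, under $\nu_u$, the mean $m_u$ and covariance $\Sigma_u$ of $T$ and the law $p_u$ of $q$. We call a splitting *effective* if the constants in (2.3), and the one-variable data of $u$ near $0$, can be computed in time polynomial in the number of digits.

## 3 Valuation Algebras for Split Languages

This section treats the tractable case, which rests on the usual calculus of Gaussian and probability potentials. Let $\bar U$ be spanned by $U$, the polynomials of degree at most two in $T$, and the functions of $q$.

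**Lemma 2** *We have $Ee^u<\infty$ for $u$ near $0$ in $\bar U$. For every $u\in\bar U$ with $Ee^u<\infty$, the vector $T$ is nondegenerate Gaussian and independent of $q$ under $\nu_u$.*

*Proof.* A small quadratic term in $T$ and a function of $q$ reweight the two independent parts separately. So both claims hold near $0$.

For general $u$ consider $\nu_{\tau u}$. By Hölder's inequality, the mixed moments of $T$ and the indicators of the values of $q$ are finite and analytic in $\tau$ on an open interval containing $[0,1)$. A normal law is determined by its moments. Hence normality and independence amount to polynomial identities among these moments. They hold for small $\tau$, and therefore on $[0,1)$.

As $\tau\uparrow1$, $\nu_{\tau u}$ tends to $\nu_u$ in total variation, and both properties pass to the limit. Nondegeneracy holds because $\nu_u$ is equivalent to $\nu$. ∎

Let $\Phi_s$ be the set of potentials $e^f$, where $f$ is a function on $\Omega_s$ of the form (2.3) with $u_X\in\bar U$. Such a potential is described by $2^{O(|s|)}$ real numbers.

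**Theorem 1** *Let $\Gamma$ be split.*

1. *The sets $\Phi_s$ form a valuation algebra with partial marginalization. It contains $e^H$ for every network $H$ and is closed under fixing arguments. Every $\Gamma_O$ is split.*
2. *If the requested marginal of a network is finite, the collect algorithm computes it on any join tree covering the network and the query. At width $w$, each combination and each elimination of a variable takes $2^{O(w)}$ real operations, counting $\exp$ and $\log$ as operations. One evaluation of one-variable data is needed per variable.*
3. *If $\Gamma_O$ has an effective splitting and $\varepsilon$ is small enough, then $\mathrm{PROJ}(\Gamma_O)$ can be solved in $2^{O(w)}\mathrm{poly}(N,n)$ bit operations.*

*Proof.* Closure under combination and under fixing arguments can be read from (2.3). By lemma 2, $\Gamma_O$ is then split with $\bar U$ in place of $U$.

To eliminate $X$, write the terms of the exponent which depend on $X$ as $u+\ell\cdot T+b(q,\cdot)$. The vector $\ell$ is linear in the features $T$ of the other variables. If $Ee^u<\infty$, lemma 2 gives
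$$E_Xe^{u+\ell\cdot T+b(q,\cdot)}=Ee^u\cdot\exp\big(\ell\cdot m_u+\tfrac12\ell^{\mathsf T}\Sigma_u\ell\big)\cdot\sum_ip_u(i)e^{b(i,\cdot)}. \tag{3.1}$$
This has the required form. Conversely, suppose the left side is finite at one configuration of the other variables. Lemma 2, applied to the exponent at that configuration, then shows $Ee^u<\infty$. So an elimination gives either an element of the algebra or a function which is infinite everywhere.

Tonelli's theorem now yields the transitivity and combination axioms for partial marginalization (Schneuwly et al., 2004, section 3). The other axioms are immediate. Tonelli's theorem also shows that an infinite message would make the requested marginal infinite. Together with (3.1), this proves 1 and 2.

For 3, collect the terms as $H=\sum_Xu_X+\frac12T^{\mathsf T}JT+\sum_jb_j$, where $T$ now stacks the features of all variables and $J$ is symmetric. Let $m$ and $\Sigma$ be the mean and the block diagonal covariance of $T$ under the product of the $\nu_{u_X}$. Then
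$$Ee^H=\prod_XEe^{u_X}\cdot\frac{\exp\big(\frac12m^{\mathsf T}J(I-\Sigma J)^{-1}m\big)}{\det(I-\Sigma J)^{1/2}}\cdot\sum_q\prod_Xp_{u_X}(q_X)\prod_je^{b_j}. \tag{3.2}$$
For small $\varepsilon$, all $u_X$ are near $0$ and $\Sigma J$ has operator norm at most $1/2$. Errors in the data are therefore amplified by at most $2^{\mathrm{poly}(N)}$. The middle factor is computed by linear algebra, and the last by the collect algorithm on fixed finite frames. ∎

## 4 Cumulants & Gadgets

We now prepare the converse. The aim of this section is to add new functions to a language at little cost in time and width.

### 4.1 Cumulants

For tempered functions $g_1,\dots,g_k$, let $\kappa(g_1,\dots,g_k\mid s)$ be their joint cumulant when the variables in $s$ are held fixed and all others are drawn from their priors. It is a tempered function on $\Omega_s$. We write $\kappa_m(H\mid s)$ if all $m$ arguments equal $H$. As a formal power series,
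$$\Lambda_s(\tau H)=\sum_{m\ge1}\kappa_m(H\mid s)\,\tau^m/m!. \tag{4.1}$$

We use three standard facts. Cumulants are multilinear. A cumulant vanishes if its arguments fall into two nonempty independent groups. It equals the mean of the product of its arguments if every proper nonempty subproduct has mean zero.

**Lemma 3** *Let $G$ be an integer network over $\Gamma$ with a covering join tree. With an oracle for $\mathrm{PROJ}(\Gamma)$, the number $\kappa_p(G\mid\emptyset)$ can be computed within $2^{-n}$ in time polynomial in $p$, $n$ and the input length. All queries have the form $\tau G$, where $\tau$ is a fraction with polynomially bounded denominator.*

*Proof.* We may assume that $G$ has at least one term. Put $R=1/\lceil\|G\|/\varepsilon\rceil$. By lemma 1, $\Lambda_\emptyset(\tau G)$ is analytic and bounded by $1$ on $|\tau|\le R$. Let $Q$ interpolate it at the points $iR/(4M)$, $0\le i\le M$.

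By Hermite's remainder formula, the error on $|\tau|\le R/4$ is at most $\frac43(2/3)^{M+1}$. By Cauchy's estimate, the coefficients of $\tau^p$ differ by at most $(4/R)^p$ times this bound. So a polynomial $M$ suffices. The coefficients of $Q$ are combinations of the interpolated values with rational coefficients of polynomial length. The oracle supplies these values to any polynomial number of digits. ∎

### 4.2 Gadgets

**Definition 5** *A* gadget of order $k$ *over $\Gamma$ for a function $h$ on $\Omega_s$ is a list of integer networks $B_i$ over $\Gamma$ and signs $\sigma_i$ such that, as formal series,*
$$\sum_i\sigma_i\Lambda_s(\tau B_i)=\tau^kh+O(\tau^{k+1}). \tag{4.2}$$
*The variables outside $s$ are called auxiliary. Each $B_i$ comes with a covering join tree which has a node labeled $s$. The width of the gadget is the largest width of these trees.*

Reversing the signs gives a gadget for $-h$. A negative sign in (4.2) asks for division by a marginal, which a network cannot perform. We obtain it by extrapolating to a negative number of copies.

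**Definition 6** *Let $H$ be a sum of tempered functions with a covering join tree $JT$. An* expansion *of $(H,m)$ over $\Gamma$ is an identity*
$$\kappa_m(H\mid s)=\sum_ic_i\,\kappa_{p_i}(G_i\mid s), \tag{4.3}$$
*valid for every set $s$ of variables of $JT$. The $c_i$ are rational and the $p_i\ge1$ are written in unary. Each $G_i$ is an integer network over $\Gamma$, given with a covering join tree which contains $JT$. The width of the expansion is the largest width of these trees.*

**Lemma 4** *Let $H=H_0+H_1$ have a covering join tree of width $w$. Suppose that $H_0$ is an integer network over $\Gamma$, and that every term of $H_1$ is given by a gadget over $\Gamma$ of the same order $k$ and of width at most $w'$. Then an expansion of $(H,m)$ of width at most $\max(w,w')$ can be computed in time polynomial in $m$, $k$ and the input length.*

*Proof.* Let $G(a,b_+,b_-)$ consist of $a$ copies of $H_0$, of $b_+$ copies of every gadget network with sign $+$, and of $b_-$ copies of every one with sign $-$. Each copy of a gadget network receives fresh auxiliary variables. Its join tree is attached, at its distinguished node, to a node of $JT$ covering the corresponding term. This gives a covering join tree of the stated width.

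Integrating the auxiliary variables out of $e^{\tau G}$ gives the formal series
$$\exp(a\tau H_0+b_+\Psi_++b_-\Psi_-).$$
The series $\Psi_\pm$ have no constant term, and by (4.2),
$$\Psi_+-\Psi_-=\tau^k(H_1+\tau H_2+\cdots)$$
for some tempered functions $H_2,H_3,\dots$ Hence $\kappa_p(G\mid s)$ is a polynomial of degree at most $p$ in $(a,b_+,b_-)$. Its coefficients are rational combinations of its values on $\{0,\dots,p\}^3$. These combinations do not depend on $s$ and can be computed in polynomial time.

Substitute $b_\pm=\pm b$ in this polynomial. The exponent above becomes
$$\xi H_0+\eta(H_1+\tau H_2+\cdots),\qquad \xi=a\tau,\quad\eta=b\tau^k.$$
So the coefficient of $a^ib^j\tau^{i+kj}$ in $\Lambda_s(\tau G)$ equals the coefficient of $\xi^i\eta^j$ in $\Lambda_s(\xi H_0+\eta H_1)$. The sum of the latter over $i+j=m$ is $\kappa_m(H\mid s)/m!$. Only orders $p\le km$ have been used. ∎

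### 4.3 The Closure of a Language

**Definition 7** *The* closure *$\widehat\Gamma$ is the smallest set of functions which contains $\Gamma$, and which contains $\kappa(g_1,\dots,g_k\mid s)$ whenever $g_1,\dots,g_k$ are integer networks over $\widehat\Gamma$.*

The case $k=1$ includes integer linear combinations and integration over variables. Fixing a variable of $s$ commutes with $\kappa(\,\cdot\mid s)$. By induction, fixing arguments of a member of $\widehat\Gamma$ at points of $O$ therefore gives a member of $\widehat{\Gamma_O}$.

**Lemma 5** *For every finite $\Gamma'\subseteq\widehat\Gamma$ there is a constant $c$ with the following property. Given an integer network $H$ over $\Gamma'$ with a covering join tree of width $w$, and $m$ in unary, an expansion of $(H,m)$ over $\Gamma$ of width at most $w+c$ can be computed in polynomial time.*

*Proof.* Multilinearity and inclusion–exclusion give
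$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\Lambda_s\Big(\tau\sum_{i\in I}g_i\Big)=\tau^k\kappa(g_1,\dots,g_k\mid s)+O(\tau^{k+1}).$$
So a function added in definition 7 has a fixed gadget over earlier functions. Lemma 4, which uses only that the functions are tempered, removes all its occurrences at once. The set $\Gamma'$ is reached by finitely many additions. We remove them in reverse order and compose the expansions. ∎

A function $f$ on $\Omega_s$ is *pure* if $E_Xf=0$ for all $X\in s$. Every tempered $f$ is the sum of its pure components
$$f_t=\prod_{X\in t}(1-E_X)\,E_{s-t}f,\qquad t\subseteq s. \tag{4.4}$$
If $f$ lies in $\widehat\Gamma$, then so do its components. A *table* is a function which is constant on every product of pieces.

## 5 Languages Which Do Not Split

We show that the failure of splitting always appears in an interaction of at least three variables, and that such an interaction suffices to simulate polynomials.

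### 5.1 Higher Interactions

**Lemma 6** *If every pure function of at least three variables in $\widehat\Gamma$ is a table, then $\Gamma$ is split.*

*Proof.* A *section* of a function is obtained by fixing all its arguments but one. For each type we define three spaces of functions of mean zero.

- $U$ is spanned by the one-variable pure components of the members of $\Gamma$.
- $\mathcal V$ is spanned by the sections of the pure functions in $\widehat\Gamma$ of at least two variables.
- $\mathcal B\subseteq\mathcal V$ is spanned by the sections of those of at least three variables.

By assumption $\mathcal B$ consists of tables, so it has finite dimension. Let $\Pi$ be the orthogonal projection onto $\mathcal B$ in $L^2(\nu)$.

*Step 1: functions of two variables.* Regard a pure $g(x,y)\in\widehat\Gamma$ as an integral operator. Let $h\in\widehat\Gamma$ be pure in at least three variables, one of which is $Y$. Then $E_Y[g(x,Y)h(Y,\dots)]$ is a covariance. It lies in $\widehat\Gamma$ and is pure in as many variables as $h$. Hence $g$ maps the space $\mathcal B$ of $Y$ into the space $\mathcal B$ of $X$.

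The same applies to the transpose of $g$, so $g\Pi=\Pi g\Pi=\Pi g$. Put
$$g'=g(1-\Pi)=(1-\Pi)g.$$
These identities hold pointwise for the kernels, since the kernels are continuous. Let $\mathcal W$ be spanned by the sections of all the functions $g'$. Then $\mathcal V=\mathcal W\oplus\mathcal B$.

*Step 2: vanishing cumulants.* Take pure functions $g_1,\dots,g_k\in\widehat\Gamma$ with $k\ge3$. Let each have at least two variables, and let them share $X$ and no other variable. Let $g_1$ have just the variables $X,Y$. Take also functions $u_1,\dots,u_l$ of $X$ from the generators of $U$.

The joint cumulant of all these functions over $X$ lies in $\widehat\Gamma$. By multilinearity it is pure, and it has at least three variables. Its sections in $Y$ therefore lie in $\mathcal B$. Applying $1-\Pi$ in the variable $Y$ thus gives zero. It also replaces $g_1$ by $g_1'$. By multilinearity,
$$\kappa(v_1,\dots,v_k,u_1,\dots,u_l)=0\quad\text{for }k\ge3,\ l\ge0,\ v_1\in\mathcal W,\ v_i\in\mathcal V,\ u_j\in U. \tag{5.1}$$

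*Step 3: condition (S1).* By (5.1) every element of $\mathcal W$ is Gaussian under $\nu$, so the elements are jointly Gaussian. They are continuous and have mean zero. Linearly independent ones therefore have a nonsingular covariance matrix, and hence a joint density.

A piece of dimension $d$ has positive probability, and a locally Lipschitz map sends it to a null set of $\mathbb R^{d+1}$. Hence $\dim\mathcal W\le d$. Let $T$ list a basis of $\mathcal W$, and let $q$ list a basis of $\mathcal B$.

Each $g'$ has all its sections in the spaces $\mathcal W$, so it is a bilinear form in the features $T$. Each $\Pi g\Pi$ is a function of the values of $q$. So is each pure member of $\widehat\Gamma$ in at least three variables. Now (4.4) gives (S1).

*Step 4: condition (S2).* The elements of $U$ are bounded by multiples of $\gamma$, those of $\mathcal W$ are Gaussian, and those of $\mathcal B$ are bounded. Their joint cumulant generating function is therefore analytic near $0$. For small $u\in U$, $v\in\mathcal W$ and $b\in\mathcal B$, equation (5.1) gives
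$$\log Ee^{u+v+b}-\log Ee^{u+b}=Q_u(v)+\mathrm{Cov}_{\nu_u}(v,b), \tag{5.2}$$
where $Q_u$ is a polynomial of degree at most two.

Apply (5.2) to the small multiples of $b$. It says that the law of $b$ under $\nu_{u+v}$ is its law under $\nu_u$, shifted by $\mathrm{Cov}_{\nu_u}(v,b)$. Both laws have the same finite support, so the shift is zero. Then (5.2) says that $T$ is Gaussian and independent of $q$ under $\nu_u$. It is nondegenerate because $\nu_u$ is equivalent to $\nu$. ∎

### 5.2 A Scalar Feature

An interaction of three variables is a family of operators, which may have infinite rank and need not commute. The next lemma finds a subspace on which they behave like numbers.

**Lemma 7** *Suppose that $\Gamma$ is not split. There are a finite set $O$ of rational points and functions $A_z(y,y')$, $F(y,y')$ and $\omega(y)$ in $\widehat{\Gamma_O}$, the first of the three variables $y,y',z$, with the following properties.*

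1. *They have mean zero in each of the arguments $y,y'$. The kernels $A_z$ and $F$ are symmetric.*
2. *The operator $F$ has a largest eigenvalue $\lambda>0$. Its eigenprojection $P$ satisfies $P\omega\ne0$ and $\|(F/\lambda)^M-P\|\le\rho^M$ for some $0<\rho<1$ and all $M\ge1$.*
3. *We have $PA_zP=\lambda S(z)P$ for all $z$. The function $S$ is tempered and is not constant on some closed ball $K$ inside a piece.*

*Proof.* By lemma 6, $\widehat\Gamma$ contains a pure function $g$ of at least three variables which is not a table. For some argument $z$ there are then points $z_0,z_1$ in the same piece at which the restrictions of $g$ differ. By continuity we can take them rational.

Write $g=g_z(y,x)$, where $y$ is one further argument and $x$ is the nonempty tuple of the remaining ones. Put $\Delta=g_{z_1}-g_{z_0}$ and
$$A_z(y,y')=E_x\big[g_z(y,x)\Delta(y',x)+\Delta(y,x)g_z(y',x)\big]. \tag{5.3}$$
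This is a sum of two covariances, so it lies in the closure once $z_0,z_1\in O$. Each $A_z$ is a symmetric Hilbert–Schmidt operator, depending continuously on $z$. The operator $F_0=A_{z_1}-A_{z_0}=2\Delta\Delta^*$ is positive semidefinite and not zero.

Let $\mathcal F$ be the set of rational linear combinations $F$ of the $A_z$, with $z$ rational, such that $\|F-F_0\|<\|F_0\|/3$ in operator norm. For $F\in\mathcal F$, the largest eigenvalue $\lambda$ exceeds $2\|F_0\|/3$ and the spectrum lies above $-\|F_0\|/3$. Since $F$ is compact, this gives the estimate in 2. Moreover, every unit eigenvector $v$ for $\lambda$ satisfies
$$\langle v,F_0v\rangle>0. \tag{5.4}$$

Choose $F\in\mathcal F$ such that the multiplicity $\ell$ of $\lambda$ is minimal. Let $z$ be rational. For large integers $j$, the operator $F+A_z/j$ lies in $\mathcal F$. So it has orthonormal eigenvectors $v_j^1,\dots,v_j^\ell$ for its largest eigenvalue $\lambda_j$.

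We have $(F-\lambda)v_j^i\to0$, and $\lambda$ is isolated in the spectrum of $F$. Along a subsequence, the $v_j^i$ therefore converge to an orthonormal basis of the range of $P$. Applying $P$ to the eigenvalue equation gives
$$PA_zv_j^i=j(\lambda_j-\lambda)\,Pv_j^i.$$
The factor on the right does not depend on $i$. In the limit we find that $PA_zP$ is a multiple of $P$. By continuity this holds for all $z$.

Multiply $F$ by a positive integer, so that it becomes an integer combination, and add the points used to $O$. The function $S(z)=\langle v,A_zv\rangle/\lambda$ is tempered because $A$ is. By (5.4), $S(z_1)>S(z_0)$. The piece is connected, so $S$ is not constant on some closed ball in it.

Finally, $y'\mapsto\langle v,F(\cdot,y')\rangle$ is continuous and equals $\lambda v$ almost everywhere. It is therefore nonzero at a rational point $y_0$. Add $y_0$ to $O$ and put $\omega=F(\cdot,y_0)$. ∎

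### 5.3 Simulating Polynomials

We keep the objects of lemma 7. An *$S$-polynomial* is a sum of terms $a\prod_{Z\in s}S(z_Z)^{a_Z}$. The coefficients $a$ are integers in binary, and the exponents are written in unary. A join tree covers it if it covers the domain $s$ of every term.

**Lemma 8** *Let $H$ be an $S$-polynomial on a domain $t$, with a covering join tree of width $w$, and let their description have length at most $N$. For $M\ge1$ put $L=(N+1)(M+1)$ and $\alpha=\lambda^L\|P\omega\|^2$. There is a function $H^\sharp$ with*
$$|H^\sharp/\alpha-H|\le\rho^M(2\gamma_t)^{\mathrm{poly}(N)} \tag{5.5}$$
*such that an expansion of $(H^\sharp,m)$ over $\Gamma_O$, of width at most $w+c$, can be computed in time $\mathrm{poly}(N,M,m)$.*

*Proof.* Consider one monomial of $H$, on the domain $s$. Its degree is at most $N$. Form a word $R_1\cdots R_L$ which contains the letter $A_{z_Z}$ exactly $a_Z$ times for each $Z\in s$, and otherwise the letter $F$. Arrange that at least $M$ letters $F$ stand at both ends and between any two letters $A$. Put
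$$\pi=\langle\omega,R_1\cdots R_L\,\omega\rangle.$$

Divide by $\lambda^L$ and replace the runs of $F/\lambda$ by $P$, one at a time. By lemma 7, what remains is $\|P\omega\|^2$ times the monomial. There are at most $N+1$ runs, and we have $\|F/\lambda\|=1$ and $\|A_z\|\le C\gamma(z)^C$. So the error is at most $\rho^M(2\gamma_t)^{\mathrm{poly}(N)}$. Let $H^\sharp$ be the sum of the functions $a\pi$ over the terms of $H$. Then (5.5) holds.

We now give a gadget for $\pi$. Take auxiliary variables $Y_0,\dots,Y_L$ and put
$$g_0=\omega(y_0),\qquad g_i=R_i(y_{i-1},y_i)\ \ (1\le i\le L),\qquad g_{L+1}=\omega(y_L).$$
Let $B$ be their sum. In the series
$$\Lambda_s(\tau B)-\Lambda_s(\tau(B-g_0))-\Lambda_s(\tau(B-g_{L+1}))+\Lambda_s(\tau(B-g_0-g_{L+1})), \tag{5.6}$$
only the joint cumulants which contain both $g_0$ and $g_{L+1}$ survive.

If such a cumulant omits some $g_i$, its arguments fall into two independent groups, and it vanishes. Hence (5.6) begins with $\tau^{L+2}\kappa(g_0,\dots,g_{L+1}\mid s)$. In every proper nonempty subproduct of $g_0\cdots g_{L+1}$, some $Y_i$ occurs in just one factor, so the subproduct has mean zero. The cumulant is therefore the mean of the whole product, which is $\pi$.

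Thus (5.6) is a gadget of order $L+2$ over $\{A,F,\omega\}$. As its join tree we take a node labeled $s$, followed by the chain of labels $s\cup\{Y_{i-1},Y_i\}$. Its width is at most $w+2$.

Taking $j$ of the terms $g_1,\dots,g_L$ twice gives a gadget of the same order for $2^j\pi$. The binary digits of $a$ thus express $a\pi$ as a sum of at most $N$ functions with such gadgets. Apply lemma 4 with $H_0=0$, and then lemma 5. ∎

## 6 Limits of Local Computation

### 6.1 Simulation of Discrete Networks

A *discrete network* has variables with frame $\{1,\dots,d\}$ and factors on one or two variables, given as tables of rational numbers. The number $d$ is part of the input. Its *value* is the sum, over all configurations, of the product of the factors.

**Theorem 2** *Let $\Gamma$ be a language which is not split. There are a finite set $O$ of rational points and a constant $c$ such that the following holds for every sufficiently small $\varepsilon$. The value of a discrete network, given with a covering join tree of width $w$, can be computed in polynomial time with an oracle for $\mathrm{PROJ}(\Gamma_O)$. All queries have width at most $w+c$, and their weights have polynomially bounded denominators.*

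The proof needs a lemma which turns integrals into finite sums.

**Lemma 9** *For all $d,D\ge1$ there is a unique polynomial $r$ of degree at most $D$ such that*
$$E[r(S)\,Q(S)]=\sum_{i=1}^dQ(i)\qquad\text{for all polynomials $Q$ of degree at most }D. \tag{6.1}$$
*Its coefficients are at most $2^{\mathrm{poly}(d,D)}$. They can be computed within $2^{-n}$ in polynomial time from $\mathrm{poly}(d,D,n)$ digits of the moments $ES^j$, $j\le2D$.*

*Proof.* Equation (6.1) is a linear system with matrix $(ES^{i+j})_{0\le i,j\le D}$. Its entries are at most $2^{\mathrm{poly}(D)}$, since $E\gamma^j\le C^jj!$. It suffices to bound its least eigenvalue from below by $2^{-\mathrm{poly}(D)}$.

Let $Q$ have degree at most $D$ and a coefficient vector of norm one. The set $S(K)$ is an interval of positive length. Lagrange interpolation at $D+1$ equally spaced points of this interval shows that $|Q(S(z^*))|\ge2^{-\mathrm{poly}(D)}$ for some $z^*\in K$.

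On $K$, the function $Q(S)$ has Lipschitz constant $2^{O(D)}$. So $|Q(S)|$ keeps half of its value at $z^*$ on the part of $K$ within distance $2^{-\mathrm{poly}(D)}$ of $z^*$. The density of $\nu$ is bounded below on $K$. Hence $E\,Q(S)^2\ge2^{-\mathrm{poly}(D)}$. ∎

*Proof of theorem 2.* Take $O$ and $S$ from lemma 7. In this proof, "compute" means compute within $2^{-n}$ in polynomial time, with queries as in the theorem.

*Step 1: moments.* Let $H$ be an $S$-polynomial with a covering join tree of width $w$. By lemmas 8 and 3 we can compute the cumulants of $H^\sharp$. The usual recursion between cumulants and moments then gives $E(H^\sharp)^m$. All numbers involved are at most $2^{\mathrm{poly}}$, so the errors stay controlled.

We have $2^{-O(L)}\le\alpha\le2^{O(L)}$. Applying the same procedure to the constant polynomial $1$, with the same $N$ and $M$, gives $\alpha$ with relative error $\rho^M2^{\mathrm{poly}(N)}$. By (5.5) and the bound on the moments of $\gamma$,
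$$|E(H^\sharp/\alpha)^m-EH^m|\le\rho^M2^{\mathrm{poly}(N,m)}.$$
The polynomial in the exponent does not depend on $M$. So a polynomial $M$ lets us compute $EH^m$. Rational coefficients in $H$ are handled by scaling. In particular we can compute the moments of $S$.

*Step 2: products.* Let $Q_1,\dots,Q_m$ be rational polynomials, each in the features $S$ of at most two variables. Suppose that a join tree of width $w$ covers their domains. Put
$$H_\tau=\sum_{j=1}^m\sum_{l=1}^m\frac{(-1)^{l-1}}{l}\,\tau^lQ_j^l.$$
By the series for the logarithm,
$$\sum_{i=0}^m\frac{H_\tau^i}{i!}\equiv\prod_{j=1}^m(1+\tau Q_j)\pmod{\tau^{m+1}}. \tag{6.2}$$

For $\tau=0,\dots,m^2$, the function $H_\tau$ is a rational multiple of an $S$-polynomial of polynomial length, covered by the same tree. So step 1 gives the mean of the left side of (6.2) at these points. That mean is a polynomial in $\tau$ of degree at most $m^2$. By interpolation we compute its coefficient of $\tau^m$, which is $E\prod_jQ_j$.

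*Step 3: sums.* Let the discrete network have $m$ factors. Interpolate each of them by a rational polynomial $Q_j$ of degree less than $d$ in each variable. Take $r$ from lemma 9 with $D=md$. Applying (6.1) to one variable after another shows that the value of the network is
$$E\Big[\prod_Zr(S(z_Z))\prod_jQ_j\big((S(z_Z))_{Z\in s_j}\big)\Big]. \tag{6.3}$$

An error in the coefficients of $r$ is amplified in (6.3) by at most $2^{\mathrm{poly}}$. By step 1 and lemma 9 we may therefore replace $r$ by a rational approximation, and then apply step 2. The value is a rational number with a known denominator of polynomial length, so rounding gives it exactly. ∎

**Corollary 1** *If $\Gamma$ is not split, then for some finite set $O$ of rational points, $\mathrm{PROJ}(\Gamma_O)$ with parameter $w$ is #W[1]-hard under Turing reductions. Under the exponential time hypothesis, it cannot be solved in time $f(w)(N+n)^{o(w)}$ for any computable $f$.*

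*Proof.* Given a graph, take $k$ variables which range over its vertices, and place the adjacency matrix on every pair. This discrete network has width $k$. Its value is $k!$ times the number of $k$-cliques.

Counting $k$-cliques is #W[1]-complete (Flum & Grohe, 2004). Under the exponential time hypothesis, a $k$-clique in a graph with $d$ vertices cannot be detected in time $f(k)d^{o(k)}$ (Chen et al., 2006). The reduction of theorem 2 has width $k+c$, and the exponent of its running time does not depend on $k$. ∎

**Corollary 2** *Assume that counting $k$-cliques is not fixed-parameter tractable. Suppose that for every finite set $O$ of rational points, some algorithm solves $\mathrm{PROJ}(\Gamma_O)$ in time $f(w)\,\mathrm{poly}(N,n)$ with $f$ computable. Then $\Gamma$ is split, and the collect algorithm applies as in parts 1 and 2 of theorem 1.*

### 6.2 The Size of Messages

The next theorem uses no complexity assumption. It applies to every way of representing valuations, however long it takes to encode or decode them.

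**Theorem 3** *Let $\Gamma$ be a language which is not split, take $O$ and $K$ from lemma 7, and let $\varepsilon$ be sufficiently small. There is a constant $c$ such that for all $d,k\ge2$ there are a domain $s$ of $k$ variables and $2^{d^k}$ weak networks over $\Gamma_O$ with the following properties.*

1. *Each has rational weights and at most $d^k(dk)^c$ factors. Each has a covering join tree of width at most $k+c$ with a node labeled $s$.*
2. *The marginals to $s$ of any two of them differ by more than $2^{-(dk)^c}$ at some point of $K^k$.*

*Consequently, any encoding which determines these marginals on $K^k$ to $(dk)^c+1$ binary digits uses at least $d^k$ bits for one of them. For $n$ digits this gives $n^{\Omega(k)}$ bits, once $n$ exceeds a fixed power of $k$.*

*Proof.* In this proof, "poly" refers to $d$ and $k$. Consider the $d^k$ monomials $\mu=\prod_{Z\in s}S(z_Z)^{a_Z}$ with $0\le a_Z<d$. Lagrange interpolation in each variable, on equally spaced points of $S(K)$, gives a number $\eta\ge2^{-\mathrm{poly}}$ with the following property. Every nontrivial combination of these monomials with coefficients $0,\pm1$ has absolute value at least $\eta$ somewhere on $K^k$.

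Apply lemma 8 to one monomial $\mu$, with $m=1$ and the join tree consisting of the node $s$. Note that $\kappa_1(H^\sharp\mid s)=H^\sharp$ and that $\gamma$ is bounded on $K$. With a polynomial $M$ we obtain
$$\Big|\mu-\sum_ic_i\,\kappa_{p_i}(G_i\mid s)\Big|\le\frac{\eta}{4d^k}\quad\text{on }K^k. \tag{6.4}$$
The number of terms, the orders $p_i$ and the sizes of the $G_i$ are polynomial. The $c_i$ are real, with $|c_i|\le2^{\mathrm{poly}}$.

We replace the cumulants by actual marginals. Expanding the cosine into exponentials shows that
$$\sum_{l=0}^{2p-1}(-1)^l\cos^j(\pi l/p)$$
is $0$ for $j<p$ and $4p\,2^{-p}$ for $j=p$. Let $G$ be one of the $G_i$, with order $p$, and let $0\le\tau\le\varepsilon/(2\|G\|)$. Lemma 1 and Cauchy's estimate give, on $K^k$,
$$\Big|\sum_{l=0}^{2p-1}(-1)^l\Lambda_s\big(\tau\cos(\pi l/p)\,G\big)-\frac{4p\,\tau^p}{2^p\,p!}\,\kappa_p(G\mid s)\Big|\le2^{\mathrm{poly}}\tau^{p+1}. \tag{6.5}$$

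Take a number $\delta>0$, the same for all monomials. For the $i$-th term of (6.4), choose $\tau_i$ such that the factor in front of the cumulant in (6.5) is $\delta|c_i|$. Then $\tau_i\le(2^{\mathrm{poly}}\delta)^{1/p_i}$, and the error in (6.5) is at most $2^{\mathrm{poly}}\delta\tau_i$.

Since $d^k\le2^{dk}$, some $\delta=2^{-\mathrm{poly}}$ makes all the $\tau_i$ small enough for (6.5) and for two further requirements. The errors for one monomial add up to at most $\delta\eta/(4d^k)$. All networks which occur, for all monomials together, have total weight at most $\varepsilon/2$.

Give all these networks disjoint auxiliary variables, so that $\Lambda_s$ is additive on them. Let $G_\mu^+$ be the sum of those for $\mu$ with $(-1)^lc_i>0$, and let $G_\mu^-$ be the sum of the others. Then
$$|\Lambda_s(G_\mu^+)-\Lambda_s(G_\mu^-)-\delta\mu|\le\frac{\delta\eta}{2d^k}\quad\text{on }K^k.$$
For a set $I$ of monomials put
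$$G_I=\sum_{\mu\in I}G_\mu^++\sum_{\mu\notin I}G_\mu^-.$$
Gluing the join trees at their nodes labeled $s$ gives the required width, and the number of factors is $d^k\,\mathrm{poly}$.

If $I\ne I'$, then $\Lambda_s(G_I)-\Lambda_s(G_{I'})$ is within $\delta\eta/2$ of $\delta$ times a nontrivial combination of monomials with coefficients $0,\pm1$. So its absolute value is at least $\delta\eta/2$ somewhere. By lemma 1 both marginals are at least $1/2$, so they differ there by at least $\delta\eta/4$.

By continuity we can make the weights rational and keep a difference of $\delta\eta/5$. This proves 1 and 2. An encoding with the stated accuracy must give the $2^{d^k}$ marginals distinct code words. For the last claim take $d=\lfloor(n-1)^{1/c}/k\rfloor$. ∎

### 6.3 The Case of Finite Rank

A language has *finite rank* if each of its members is a finite sum of products of tempered functions of one variable. We call these functions its features. Languages of polynomials are an example. Here the collect algorithm attains the order of the exponents in corollary 1 and theorem 3.

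**Theorem 4** *Let $\Gamma$ have finite rank and let $n\ge2$. Given the mixed moments of the features of a single variable, $\mathrm{PROJ}(\Gamma_O)$ can be solved with $N\,n^{O(w)}$ arithmetic operations, using messages with $n^{O(w)}$ coefficients.*

*Proof.* By (2.2), a weak network satisfies $E|H|^m/m!\le\frac32\,2^{-m}$. So the Taylor series of $Ee^{\tau H}$, cut off after degree $n+1$ and evaluated at $\tau=1$, has error less than $2^{-n}$.

Compute this series by the collect algorithm, with polynomials in $\tau$ modulo $\tau^{n+2}$ as valuations. The coefficient of $\tau^m$ is stored as a polynomial in the features, of degree at most $m$ in the features of each variable. Combination multiplies such polynomials. Elimination replaces each monomial in the features of one variable by its mean. Both preserve the degree bound, and a valuation on at most $w$ variables has $n^{O(w)}$ coefficients. ∎

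## 7 Conclusion

For positive potentials under the conditions of definition 1, used with variable weights and observed values, the effect of small labels on high-precision inference is decided by one property. A split language has messages described by a number of parameters which depends only on the labels, and the collect algorithm computes them. Every other language can simulate discrete variables with arbitrarily many states. Its messages on $k$ variables need $n^{\Omega(k)}$ bits for large $n$, and under the exponential time hypothesis no algorithm removes the width from the exponent of the running time.

The lower bounds concern a number of digits which grows with the input. They do not exclude fast approximation to a few digits. Potentials with zeros, countably infinite frames, and languages whose weights cannot be varied are not covered.

## A Examples

In a split language, the mixed difference of $f\in\Gamma$ in two arguments with connected frames is
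$$f(x,y)-f(x',y)-f(x,y')+f(x',y')=(T(x)-T(x'))^{\mathsf T}J\,(T(y)-T(y')). \tag{A-1}$$
This makes definition 4 easy to test.

### A.1 Split Languages

Every language on finite frames is split, with $q$ the identity and $d=0$. On $\mathbb R$, with the standard normal prior and $\gamma=1+x^2$, the language $\{x,x^2,xy\}$ of Gaussian potentials is split. The same holds after a change of coordinate, as in the nonparanormal model (Liu et al., 2009), provided the functions remain tempered.

### A.2 Bounded Interactions

Let all frames be connected and let $f$ be bounded. A nondegenerate Gaussian vector has dense range, so (A-1) forces $J=0$. Hence a language containing $f$ can be split only if $f$ is a sum of functions of one variable. Theorems 2 and 3 therefore apply to $\cos(x-y)$ on $(0,2\pi)$, and to $xy$ and $|x-y|$ on $(0,1)$, with uniform priors.

### A.3 Gaussian Networks with Other Likelihoods

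On $\mathbb R$ with the standard normal prior, take $\{xy,|x|\}$ or $\{xy,\log(1+x^2)\}$. These describe Gaussian couplings with Laplace or Student factors. In a splitting, (A-1) would make $x$ an affine function of $T$. Then $x$ would stay Gaussian after reweighting by $e^{\theta|x|}$ or $(1+x^2)^\theta$ for small $\theta\ne0$, which is false. So neither language is split.

### A.4 Hybrid Networks

On a finite frame $T$ is empty, and on a connected frame $q$ is constant. A split language therefore has no interaction between a discrete variable and a real one. Any such interaction satisfying definition 1 falls under theorems 2 and 3. This includes the conditional Gaussian term $ix$ with $i\in\{0,1\}$, and the logistic link $ix-\log(1+e^x)$.
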